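# Constructive Control under Nearly Single-Peaked Preferences: The Remaining Cases for Condorcet and Copeland

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang (ECAI 2020) classified Constructive Control by Adding/Deleting Votes (CCAV/CCDV) for several voting correspondences in single-peaked, $k$-axes, and $k$-candidates partition ($k$-CP) elections, leaving four cases open. We decide all four, in the same unique-winner model. For Condorcet, both problems are polynomial-time solvable in 2-CP elections, but NP-hard in the larger class of 2-peaked elections. For Copeland$^\alpha$ with $0\le\alpha<1$ in single-peaked elections, CCAV is polynomial-time solvable and CCDV is NP-hard. We also sharpen both fixed-parameter results of that paper. Condorcet control in $k$-axes elections is fixed-parameter tractable in $k$ even if the axes are unknown. When $r$ is part of the input, CCAV for $r$-approval is polynomial-time solvable for two axes and NP-hard for three. The 2-CP algorithm rests on an integrality theorem: intervals of two colors can be packed under integer capacities, with a prescribed integer number of each color, whenever this can be done fractionally.

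**Keywords:** election control, single-peaked, Condorcet, Copeland, interval packing, chord theorem

## 1. Introduction

In the control problems CCAV and CCDV of Bartholdi, Tovey, and Trick [1992], a chair tries to make a favorite candidate win by adding or deleting few votes. For many voting correspondences these problems are hard in general and easy in single-peaked elections. It is therefore natural to look for the point between the two domains at which hardness begins.

Yang [2020] did so for two relaxations of single-peakedness. In a *$k$-axes election* the votes split into $k$ single-peaked groups. In a *$k$-CP election* the candidates split into $k$ groups, each of which induces a single-peaked election. His classification covers $r$-approval for constant $r$, Borda, Condorcet, Maximin, and Copeland$^\alpha$. Four of its entries are open: CCAV and CCDV for Condorcet in 2-CP elections, and CCAV and CCDV for Copeland$^\alpha$, $\alpha<1$, in single-peaked elections.

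We complete this classification. We also examine the restrictions in its two fixed-parameter algorithms, one of which needs the axes as input, while the other needs $r$ as a second parameter.

### 1.1 Related Work

In single-peaked elections, both problems are polynomial-time solvable for $r$-approval, even with $r$ in the input [Faliszewski et al. 2011], and for Condorcet, Maximin, and Copeland$^1$ [Brandt et al. 2015]. The latter algorithms do not cover Copeland$^\alpha$ with $\alpha<1$, which distinguishes between candidates that nobody beats. For that rule, hardness was known for single-peaked width 2 [Yang and Guo 2014] and for two axes [Yang 2020].

For Condorcet, Yang and Guo [2018] proved that CCAV is hard in 3-peaked elections and CCDV in 4-peaked elections. Yang [2020] improved both results to 3-CP elections. He also showed that both problems are fixed-parameter tractable (FPT) in $k$ when $k$ axes are given, and that CCAV for $r$-approval in $k$-axes elections is FPT in $k+r$. With $r$ in the input, CCAV for $r$-approval is NP-hard in 2-peaked elections [Yang and Guo 2017].

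The arXiv source file of [Yang 2020] contains passages that are omitted from the compiled paper. Without proofs, they suggest a colored interval problem as a route to the 2-CP case, and announce a polynomial-time algorithm for the Copeland cases. The idea of using colored intervals is thus already there. Our Theorem 7 rules out the announced algorithm for CCDV unless P = NP.

Our packing problem is related to Exact Matching, for whose bipartite case a deterministic algorithm is presented in a recent preprint [Du 2026]. We do not use that result. Our proof combines two solutions along part of an alternating cycle, an idea used for budgeted matchings by Berger et al. [2011]. Grandoni and Zenklusen [2010] and Aprile and Di Summa [2026] handle two side constraints on matchings by arguments about plane curves. Those methods incur a small loss, whereas for intervals we obtain an exact statement.

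### 1.2 Our Contributions

- We solve CCAV and CCDV for Condorcet in 2-CP elections in polynomial time, without being given the partition, and prove both NP-hard in 2-peaked elections. Together with earlier results, this determines their complexity in $k$-CP and $k$-peaked elections for every $k$.
- We show that for Copeland$^\alpha$, $\alpha<1$, single-peakedness makes CCAV polynomial-time solvable but leaves CCDV NP-hard.
- For $k$-axes elections, we remove the need to know the axes for Condorcet. For CCAV under $r$-approval, we determine for which $k$ the running time can be polynomial in $r$, assuming P ≠ NP.

| Rule | Domain | Problem | Previously | This paper |
|---|---|---|---|---|
| $r$-approval, $r$ in the input | 2-axes | CCAV | FPT in $r$ | **P** (Thm. 1) |
| $r$-approval, $r$ in the input | $k$-axes, $k\ge3$ | CCAV | FPT in $k+r$ | **NP-hard** (Thm. 2) |
| Condorcet | 2-CP | both | open | **P** (Thm. 3) |
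| Condorcet | 2-peaked | both | NP-hard for 3 peaks | **NP-hard** (Thm. 4) |
| Condorcet | $k$-axes | both | FPT in $k$, axes given | **FPT in $k$, axes unknown** (Thm. 5) |
| Copeland$^\alpha$, $\alpha<1$ | single-peaked | CCAV | open | **P** (Thm. 6) |
| Copeland$^\alpha$, $\alpha<1$ | single-peaked | CCDV | open | **NP-hard, FPT in the budget** (Thm. 7) |

*Table 1. Our results, compared with those of [Yang 2020].*

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. An *interval* of a linear order is a possibly empty set of consecutive elements.

**Election.** An election consists of a set $\mathcal C$ of $m\ge2$ candidates and a finite collection of votes, which are linear orders over $\mathcal C$. Copies of one order count as different votes. The *top sets* of a vote $\pi$ are its initial segments, and its *peak* $\operatorname{top}(\pi)$ is its first candidate. Candidate $c$ *beats* $d$ if more than half of the votes rank $c$ above $d$, and *ties* $d$ if exactly half do.

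**Voting correspondence.**

- Under *$r$-approval*, a vote gives one point to each of its first $r$ candidates, and the highest scorers win.
- Under *Copeland$^\alpha$*, for rational $\alpha\in[0,1]$, a candidate gets one point for each candidate it beats and $\alpha$ points for each tie. The highest scorers win.
- Under *Condorcet*, a candidate is the unique winner exactly when it is the *Condorcet winner*, that is, when it beats all others.

**Nearly single-peaked elections.** A vote is *single-peaked* on an order $\lhd$ of $\mathcal C$, called an *axis*, if all its top sets are intervals of $\lhd$. Equivalently, among any three candidates it never ranks the middle one last. Any nested intervals can be realized as top sets of one single-peaked vote. An election is

- *$k$-axes* if there are $k$ axes such that each vote is single-peaked on one of them, and *single-peaked* if it is 1-axis;
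- *$k$-CP* if $\mathcal C$ can be partitioned into at most $k$ sets, each inducing a single-peaked election;
- *$k$-peaked* if there is an axis that, for each vote, can be cut into at most $k$ intervals on each of which the vote is single-peaked.

Every $k$-CP election is $k$-peaked. In polynomial time one can recognize single-peaked elections and find an axis [Bartholdi and Trick 1986]. One can also split a 2-axes election into two single-peaked groups, by the 2SAT algorithm of Yang [2020]. (Its clauses separating $\alpha$-conflicting votes should be included in every case of that algorithm.)

**Problem formulation.**

> **CCAV.** *Input:* candidates $\mathcal C$, a candidate $p$, registered votes $\Pi_{\mathcal V}$, unregistered votes $\Pi_{\mathcal W}$, and a budget $\ell$.
> *Question:* Can $p$ be made the unique winner by adding at most $\ell$ votes of $\Pi_{\mathcal W}$ to $\Pi_{\mathcal V}$?

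> **CCDV.** *Input:* candidates $\mathcal C$, a candidate $p$, votes $\Pi_{\mathcal V}$, and a budget $\ell$.
> *Question:* Can $p$ be made the unique winner by deleting at most $\ell$ votes?

A domain restriction applies to all votes of the instance together. Our reductions start from the following NP-hard problems [Garey and Johnson 1979].

- **3SAT**, with exactly three literals per clause.
- **Bin Packing**, with numbers in unary: do items of positive integer sizes $s_1\le\dots\le s_n\le B$ fit into $\kappa$ bins of capacity $B$?
- **Balanced Independent Set**: given a bipartite graph with sides $X,Y$ and an integer $h\ge1$, is there an independent set with $h$ vertices on each side? This is Balanced Complete Bipartite Subgraph in the bipartite complement.

**Parameterized complexity.** A problem is FPT in $k$ if it is solvable in time $f(k)$ times a polynomial in the input size, for a computable $f$. Integer linear programming is FPT in the number of variables [Lenstra 1983].

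## 3. $r$-Approval

In this section $r$ is part of the input. Yang's algorithm uses an integer program whose dimension grows with $r$. With two axes, cumulative counts give a program with only two variables per inequality.

**Theorem 1.** *CCAV for $r$-approval in 2-axes elections is polynomial-time solvable, even when $r$ is part of the input.*

*Proof.* Adding a vote that does not approve $p$ never helps, and adding one that does never hurts. Discard the unregistered votes of the first kind, and reduce $\ell$ to the number of remaining ones if it is larger. Let $\mathsf{sc}$ denote the registered scores. We seek exactly $\ell$ votes that approve each $c\ne p$ at most $\mathsf{sc}(p)+\ell-\mathsf{sc}(c)-1$ times.

Split the unregistered votes into two groups, single-peaked on axes $\lhd_1$ and $\lhd_2$. Try all numbers $\ell_1+\ell_2=\ell$ of votes to take from the groups. Number the positions of $\lhd_i$ so that $p$ is at $0$. A vote of group $i$ approves the positions $j-r+1,\dots,j$ for some $j\in\{0,\dots,r-1\}$, which we call its *type*. Let $n^i_j$ be the number of such votes.

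Let the variable $y^i_j\in\{0,\dots,\ell\}$ count the chosen votes of group $i$ with type at least $j$. The possible choices are described by
$$y^i_0=\ell_i,\qquad y^i_r=0,\qquad 0\le y^i_j-y^i_{j+1}\le n^i_j .$$
For $j\in[r-1]$, group $i$ gives $y^i_j$ points to the candidate at position $j$ and $\ell_i-y^i_j$ points to the candidate at position $j-r$. It gives nothing to other rivals of $p$. So every constraint, including the bound for each rival, has the form $A+B\le\theta$, where $\theta$ is an integer and each of $A,B$ is a variable, the negative of a variable, or zero.

Such a system reduces to 2SAT in a standard way [Hochbaum et al. 1993]. For each variable $y$, take Boolean variables expressing $y\ge s$ for $s\in[\ell]$, with the implications $(y\ge s+1)\Rightarrow(y\ge s)$. Every statement $A\ge s$ is then a literal or a constant. The inequality $A+B\le\theta$ is equivalent to the clauses
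$$\neg(A\ge s)\ \vee\ \neg(B\ge\theta-s+1),\qquad -\ell\le s\le\ell .$$
The formula has polynomial size, and 2SAT is polynomial-time solvable. ∎

A third axis allows three variables in a constraint, and this suffices for hardness.

**Theorem 2.** *For every $k\ge3$, CCAV for $r$-approval in $k$-axes elections is NP-hard when $r$ is part of the input.*

*Proof.* It suffices to treat $k=3$. Take a 3SAT formula with variables $x_1,\dots,x_n$. For $i\in[3]$ and $h\in[n]$, introduce an integer unknown $x^i_h$ and two *blocks*:

- $P^i_h$, with *value* $x^i_h$ and *offset* $n-h$;
- $N^i_h$, with value $1-x^i_h$ and offset $h-1$.

A *test* $(T,\theta)$ demands that the values of the blocks in $T$ sum to at most $\theta$. We use the following tests.

1. $(\{P^i_h\},1)$ and $(\{N^i_h\},1)$, for all $i,h$.
2. $(\{P^i_h,N^j_h\},1)$, for all $h$ and $i\ne j$.
3. $(\{B_1,B_2,B_3\},2)$ for each clause. Here $B_i=N^i_h$ if the $i$th literal is $x_h$, and $B_i=P^i_h$ if it is $\neg x_h$.

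The first two kinds say that $x^1_h=x^2_h=x^3_h\in\{0,1\}$. Hence the tests have a common integer solution if and only if the formula is satisfiable. Put $\ell=3n$.

**Candidates.** Create a candidate for each test $(T,\theta)$ and place it in every block of $T$. Fill the blocks to a common size $s$ with padding candidates, each belonging to one block. Blocks with the same superscript are disjoint. Put $r=ns+2$, and add candidates $p,q,e_1,e_2,e_3$ and $2(r-1)$ dummies.

Each $c\ne p$ gets a capacity $\operatorname{cap}(c)$. For the candidate of $(T,\theta)$ it is $\theta$ plus the offsets of the blocks in $T$. It is $n$ for each $e_i$, $\ell$ for padding candidates, and $0$ for $q$ and the dummies.

The axis $\lhd_i$ begins with $r-1$ dummies, continues with
$$N^i_1,\dots,N^i_n,\ p,\ e_i,\ P^i_1,\dots,P^i_n,$$
then lists the other non-dummy candidates, and ends with the other $r-1$ dummies.

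**Registered votes.** For a candidate $c$, start next to $c$ and lay consecutive disjoint intervals of size $r$ along $\lhd_1$ in both directions, as long as they fit. Let $\Pi(c)$ contain, for each such interval, one vote that approves it and is single-peaked on $\lhd_1$. Then $\Pi(c)$ gives no point to $c$, one point to every other non-dummy, and at most one point to each dummy.

Register $\ell$ copies of $\Pi(p)$ and $\operatorname{cap}(c)+1$ copies of $\Pi(c)$ for every $c\ne p$. Let $M$ be the total number of copies. Then $p$ scores $M-\ell$, each other non-dummy $c$ scores $M-\operatorname{cap}(c)-1$, and each dummy scores at most $M-1$.

**Unregistered votes.** For $i\in[3]$ and $0\le j\le n$, create two votes of *group $i$ and type $j$*. They are single-peaked on $\lhd_i$ and approve the $r$ candidates in
$$N^i_{j+1},\dots,N^i_n,\ p,\ e_i,\ P^i_1,\dots,P^i_j .$$

The construction takes polynomial time. Because of $q$, a solution must add exactly $\ell$ votes. A set of $\ell$ votes is a solution exactly when it approves each $c\neq p$ at most $\operatorname{cap}(c)$ times. The conditions for $e_1,e_2,e_3$ say that it has $n$ votes from each group.

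For such a set, let $y^i_h$ count its votes of group $i$ with type at least $h$, and put $x^i_h=y^i_h-(n-h)$. Group $i$ gives $y^i_h$ points to the members of $P^i_h$ and $n-y^i_h$ points to those of $N^i_h$. In both cases this is the offset of the block plus its value. So a test candidate stays within its capacity exactly when its test holds.

($\Rightarrow$) Given a satisfying assignment, put $y_0=n$, $y_h=n-h+x_h$ for $h\in[n]$, and $y_{n+1}=0$. From each group take $y_j-y_{j+1}\in\{0,1,2\}$ votes of type $j$. All tests hold, so this is a solution.

($\Leftarrow$) A solution gives integers $x^i_h$ that pass all tests, so the formula is satisfiable. ∎

## 4. Condorcet Consistent Voting

We treat Condorcet first and Copeland$^\alpha$ afterwards. Our main tool concerns intervals.

Let the points $1,\dots,M$ have nonnegative integer capacities $\operatorname{cap}(j)$. Let $\mathcal I$ be a finite family of intervals of $[M]$, with repetitions allowed. Each interval has a nonempty list of allowed colors from $\{\text{red},\text{blue}\}$. A *packing* uses some of the intervals and gives each used interval one allowed color, so that each point $j$ lies in at most $\operatorname{cap}(j)$ used intervals. Its *type* is the pair (number of red intervals, number of blue intervals).

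A *fractional packing* assigns a real number $\xi_{I,\chi}\ge0$ to each interval $I$ and allowed color $\chi$, such that
$$\sum_\chi\xi_{I,\chi}\le1\quad(I\in\mathcal I),\qquad\sum_{I\ni j}\sum_\chi\xi_{I,\chi}\le\operatorname{cap}(j)\quad(j\in[M]).$$
Its type is $(\sum_I\xi_{I,\mathrm{red}},\ \sum_I\xi_{I,\mathrm{blue}})$.

**Lemma 1.** *If a fractional packing has type $z\in\mathbb Z^2$, then some packing has type $z$. Hence the existence of a packing of a given type can be decided in polynomial time by linear programming.*

The proof is in the Appendix.

For Condorcet, both control problems reduce to the following *selection problem*. Given fixed votes $F$, optional votes $O$, and an integer $0\le t\le|O|$, choose exactly $t$ optional votes which, together with $F$, make $p$ the Condorcet winner. For CCAV, take $F=\Pi_{\mathcal V}$ and $O=\Pi_{\mathcal W}$, and try all $t\le\ell$. For CCDV, take $F=\emptyset$ and $O=\Pi_{\mathcal V}$, and try all $t\ge|O|-\ell$.

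Let $n'=|F|+t$. We may assume $n'\ge1$, since otherwise there is no Condorcet winner. Put $K=\lfloor(n'-1)/2\rfloor\ge0$. For $c\ne p$, let $S_c$ be the set of votes in $F\cup O$ that rank $c$ above $p$. A selection succeeds exactly when the final election has at most $K$ votes from every $S_c$.

**Theorem 3.** *CCAV and CCDV for Condorcet in 2-CP elections are polynomial-time solvable, even if the partition of the candidates is not given.*

*Proof.* We solve the selection problem in three steps.

*Step 1: replacing one part by two constraints.* Search for disjoint sets $L,R\in\{\emptyset\}\cup\{S_c:c\ne p\}$ such that
$$D=\{c\ne p:\ S_c\not\subseteq L\text{ and }S_c\not\subseteq R\}$$
induces a single-peaked election. There are at most $m^2$ pairs to test.

Such a pair exists. Let $(C_1,C_2)$ witness that the election is 2-CP, with $p\in C_1$. Let $a$ and $b$ be the left and right neighbors of $p$ on the axis of $C_1$. Take $L=S_a$ and $R=S_b$, using $\emptyset$ for a missing neighbor. No vote ranks both $a$ and $b$ above $p$, so $L\cap R=\emptyset$. Single-peakedness also gives $S_c\subseteq L$ for $c\in C_1$ left of $p$, and $S_c\subseteq R$ for $c\in C_1$ right of $p$. Thus $D\subseteq C_2$.

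For any pair found, a selection succeeds exactly when the final election has at most $K$ votes from $L$, at most $K$ from $R$, and at most $K$ from $S_c$ for each $c\in D$.

*Step 2: fixing at most two votes.* Call a vote *neutral* if it is outside $L\cup R$. A successful final election contains at least $n'-2K\in\{1,2\}$ neutral votes. Try all sets of $n'-2K$ neutral votes. Move those that lie in $O$ to $F$ and decrease $t$ accordingly, which preserves $n'$ and $K$. Then put
$$A=K-|F\cap L|,\qquad B=K-|F\cap R|,\qquad \operatorname{cap}(c)=K-|F\cap S_c|\quad(c\in D).$$
Discard the attempt if $t$ or one of these numbers is negative. Since $F$ now has at least $n'-2K$ neutral votes,
$$A+B\ \ge\ 2K-|F|+(n'-2K)\ =\ t. \tag{1}$$

*Step 3: packing.* Compute an axis for $D$. For $\pi\in O$, the candidates of $D$ ranked above $p$ form a top set of $\pi$ restricted to $D$, and hence an interval $I_\pi$. Allow $I_\pi$ to be red if $\pi\in L$, blue if $\pi\in R$, and either color if $\pi$ is neutral.

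We claim that a successful selection exists if and only if there is a packing of type $(z,t-z)$ for some integer $z$ with $0\le z\le t$ and $t-B\le z\le A$.

Such a packing selects $t$ votes, at most $A$ from $L$ and at most $B$ from $R$, and respects the capacities. So the selection succeeds.

Conversely, suppose a successful selection has $t_L\le A$ votes from $L$ and $t_R\le B$ from $R$. Put $z=\max\{t_L,t-B\}$. By (1) we have $z\le A$, and also $t_L\le z\le t-t_R$. Color $z-t_L$ of the selected neutral votes red and the other selected neutral votes blue. This gives a packing of type $(z,t-z)$.

By Lemma 1, each value of $z$ can be tested in polynomial time. ∎

Step 1 works because the candidates of $p$'s own part impose only two constraints. In 2-peaked elections, the candidates on one side of $p$ can impose a long chain of constraints.

**Theorem 4.** *CCAV and CCDV for Condorcet in 2-peaked elections are NP-hard.*

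*Proof.* Take an instance of Bin Packing. We may assume $n\ge1$, $B\ge2$, and $n\le\kappa B$.

**Candidates.** Besides $p$, there are *slots* $z_{j,h}$ for $j\in[\kappa]$ and $h\in[B]$, and *counters* $d_0,\dots,d_B$. The axis is
$$z_{1,1},\dots,z_{1,B},\ \dots,\ z_{\kappa,1},\dots,z_{\kappa,B},\ p,\ d_B,\dots,d_0 .$$
Each slot has capacity $1$, and $\operatorname{cap}(d_i)$ is the number of items of size at most $i$. In particular, $\operatorname{cap}(d_0)=0$ and $\operatorname{cap}(d_B)=n$.

**Votes.** We specify the set of candidates ranked above $p$.

- $F$ consists of $\sigma_0,\dots,\sigma_n$. For $\sigma_t$ the set is $\{c\ne p:\operatorname{cap}(c)<t\}$.
- $O$ has one vote for each $j\in[\kappa]$ and each nonempty interval $J\subseteq[B]$. Its set is $\{z_{j,h}:h\in J\}\cup\{d_i:i\ge|J|\}$, and we call $|J|$ its *length*.

Cut the axis just after $p$ for a vote in $F$, and just before $p$ for a vote in $O$. The specified set meets each piece in an interval. In the piece containing $p$, this remains an interval when $p$ is added. Choose single-peaked orders of the two pieces with these top sets. Merge them by listing the specified set first, then $p$, then the rest. The resulting election is 2-peaked.

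For CCAV, register $F$, leave $O$ unregistered, and put $\ell=n$. The candidate $d_0$ is above $p$ in $n$ of the $n+1$ votes of $F$. So a solution must add exactly $n$ votes.

For CCDV, take the votes $F\cup O$ and put $\ell=|O|-n>0$, so that at least $2n+1$ votes remain. The candidate $d_B$ is above $p$ exactly in the votes of $O$. So a solution keeps fewer votes from $O$ than from $F$. It therefore keeps all of $F$ and exactly $n$ votes of $O$.

Each $c\ne p$ is above $p$ in exactly $n-\operatorname{cap}(c)$ votes of $F$. Thus both instances ask for $n$ votes of $O$ that rank each $c\ne p$ above $p$ at most $\operatorname{cap}(c)$ times.

($\Rightarrow$) Given a bin packing, place the items of each bin on disjoint intervals of its slots, and choose the corresponding votes. Each slot is used at most once, and $d_i$ is above $p$ in exactly $\operatorname{cap}(d_i)$ of these votes.

($\Leftarrow$) The chosen votes occupy disjoint intervals of slots, each within one bin. Let $l_1\le\dots\le l_n$ be their lengths. If $l_j<s_j$, then $d_{l_j}$ is above $p$ in at least $j$ chosen votes, although its capacity is at most $j-1$. Hence $l_j\ge s_j$ for all $j$, and item $j$ fits into the $j$th interval. ∎

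We turn to $k$-axes elections. Yang's algorithm uses the given axes to arrange the votes in nested chains. Such chains can be found directly.

**Theorem 5.** *CCAV and CCDV for Condorcet in $k$-axes elections are FPT in $k$, even if the axes are not given.*

*Proof.* Consider the selection problem. Partially order $O$ by inclusion of the sets of candidates ranked above $p$, putting votes with equal sets in a fixed linear order. On an axis for which a vote is single-peaked, its set is empty or is an interval immediately to the left or right of $p$. So $O$ can be partitioned into at most $2k$ chains. Compute a minimum chain partition $O_1,\dots,O_q$, with $q\le2k$, by bipartite matching [Fulkerson 1956].

Replacing a selected vote by a smaller one never hurts. We may therefore select the $x_i$ smallest votes of $O_i$, where $0\le x_i\le|O_i|$ and $\sum_ix_i=t$. Exactly $\max\{0,\,x_i-|O_i\setminus S_c|\}$ of these votes lie in $S_c$. Hence the selection succeeds if and only if
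$$\sum_{i\in J}\bigl(x_i-|O_i\setminus S_c|\bigr)\le K-|F\cap S_c|\qquad\text{for all }c\ne p\text{ and }J\subseteq[q].$$
This integer program has at most $2k$ variables and $O(4^km)$ constraints, so Lenstra's algorithm applies. ∎

In the rest of this section we study Copeland$^\alpha$, $0\le\alpha<1$, in single-peaked elections. Name the candidates $1,\dots,m$ along the axis. For a vote $\pi$, define
$$\lambda_\pi(c)=|\{d<c:\pi\text{ ranks }c\text{ above }d\}|,\qquad \rho_\pi(c)=|\{d>c:\pi\text{ ranks }c\text{ above }d\}|.$$
The first set is a prefix of the axis and the second is a suffix.

If the number of votes is odd, the median peak is the Condorcet winner and hence the unique Copeland$^\alpha$ winner. The next lemma describes the even case.

**Lemma 2.** *Let $0\le\alpha<1$, and let $\pi_1,\dots,\pi_{2h}$, $h\ge1$, be votes single-peaked on the axis and sorted by their peaks. Put $a=\operatorname{top}(\pi_h)$ and $b=\operatorname{top}(\pi_{h+1})$. The Copeland$^\alpha$ winners are the candidates in $\{a,\dots,b\}$ that maximize, over this set,*
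$$W(c)=\max_{i\le h}\lambda_{\pi_i}(c)+\max_{i>h}\rho_{\pi_i}(c).$$

*Proof.* Let $c<a$. At least $h+1$ votes have peak at least $c+1$. So $c+1$ beats $c$, and both beat every $d<c$. For $d>c+1$, a vote ranking $c$ above $d$ also ranks $c+1$ above $d$. Hence $c+1$ has a larger score than $c$, and $c$ is not a winner. The case $c>b$ is symmetric.

Let $a\le c\le b$ and $d<c$. The last $h$ votes rank $c$ above $d$. So $c$ beats $d$ if one of the first $h$ votes does so too, and otherwise they tie. Since prefixes are nested, $c$ beats exactly $\max_{i\le h}\lambda_{\pi_i}(c)$ candidates on its left. The right side is symmetric. The score of $c$ is therefore $\alpha(m-1)+(1-\alpha)W(c)$. ∎

Only four votes are needed to determine $a$, $b$, and $W(p)$. Fix a linear order on all votes of a control instance that sorts them by their peaks. A *frame* consists of votes $u\le x<y\le v$ with $\operatorname{top}(x)\le p\le\operatorname{top}(y)$.

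Given a frame, call a vote $\pi$ *left* if $\pi\le x$, *right* if $\pi\ge y$, and *middle* otherwise. A left vote $\sigma$ and a right vote $\tau$ *conflict* if
$$\lambda_\sigma(c)+\rho_\tau(c)\ge\lambda_u(p)+\rho_v(p)$$
for some $c\ne p$ with $\operatorname{top}(x)\le c\le\operatorname{top}(y)$. A set of votes is *admissible* if it contains the frame, no middle vote, and no conflicting pair. It is *balanced* if it has equally many left and right votes.

**Lemma 3.** *Let $0\le\alpha<1$, and let $\Pi$ be a set of evenly many votes of a single-peaked instance. Then $p$ is the unique Copeland$^\alpha$ winner under $\Pi$ if and only if $\Pi$ is admissible and balanced for some frame.*

*Proof.* Suppose that $p$ wins uniquely, so $\Pi\ne\emptyset$. In the notation of Lemma 2, take $x=\pi_h$ and $y=\pi_{h+1}$, and let $u$ and $v$ attain the two maxima in $W(p)$. This is a frame, $\Pi$ is balanced, and $\Pi$ has no middle vote. A conflict would give $W(c)\ge W(p)$ for some $c\ne p$ in $\{a,\dots,b\}$, which is impossible.

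Conversely, let $\Pi$ be admissible and balanced. Then $x$ and $y$ are its two median votes. For each $c\ne p$ in $\{a,\dots,b\}$, the absence of conflicts gives $W(c)<\lambda_u(p)+\rho_v(p)\le W(p)$. Now apply Lemma 2. ∎

Once the frame is fixed, a chair who adds votes needs further votes on one side only, and votes on the same side never conflict.

**Theorem 6.** *For $0\le\alpha<1$, CCAV for Copeland$^\alpha$ in single-peaked elections is polynomial-time solvable.*

*Proof.* First test, by Theorem 3, whether $p$ can be made the Condorcet winner, and accept if so. Otherwise every solution produces an even number of votes. By Lemma 3, it suffices to try the polynomially many frames.

For a frame, put $\Pi_0=\Pi_{\mathcal V}\cup\{u,x,y,v\}$. If $\Pi_0$ is not admissible, then no superset is, and we discard the frame. Otherwise, by symmetry, suppose that $\Pi_0$ has $\delta\ge0$ more right votes than left votes. Let $Q$ be the set of left votes outside $\Pi_0$ that conflict with no right vote of $\Pi_0$. Accept if
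$$|Q|\ge\delta\qquad\text{and}\qquad|\Pi_0\setminus\Pi_{\mathcal V}|+\delta\le\ell .$$

Every admissible balanced superset of $\Pi_0$ contains at least $\delta$ votes of $Q$, so these conditions are necessary for this frame. They are sufficient because adding any $\delta$ votes of $Q$ to $\Pi_0$ gives an admissible balanced set. ∎

A chair who deletes votes has to make choices on both sides.

**Theorem 7.** *For $0\le\alpha<1$, CCDV for Copeland$^\alpha$ in single-peaked elections is NP-hard. It is solvable in time $2^\ell$ times a polynomial in the input size.*

*Proof.* Take an instance of Balanced Independent Set with sides $X,Y$ and edges $e_1,\dots,e_q$. We may assume $|X|+|Y|>2h$. Put $N=q+2$.

**Candidates.** The axis consists of a set $A$ of $2N$ candidates, then $c_0,\dots,c_N$, then a set $B$ of $2N$ candidates. Let $p=c_{q+1}$.

**Votes.** For each vertex $w$, define $\delta_w(0)=\delta_w(N)=0$. For $i\in[q]$, let $\delta_w(i)=2$ if $w\in e_i$ and $\delta_w(i)=0$ otherwise. Let $\delta_w(q+1)=2$ if $w\in X$, and $\delta_w(q+1)=1$ if $w\in Y$. Create one single-peaked vote $\pi_w$ per vertex, such that

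- if $w\in X$, its peak is $c_0$ and $\lambda_{\pi_w}(c_i)=2(N-i)+\delta_w(i)$ for all $i$;
- if $w\in Y$, its peak is $c_N$ and $\rho_{\pi_w}(c_i)=2i+\delta_w(i)$ for all $i$.

These votes exist. For $w\in X$, the prescribed values are nonincreasing in $i$ and run from $2N$ to $0$. List $A$ from right to left. Insert $c_0,\dots,c_N$, in this order, so that each $c_i$ is followed by the prescribed number of members of $A$. Then append $B$ from left to right. The case $w\in Y$ is symmetric.

Put $\ell=|X|+|Y|-2h$. Suppose that the votes of $X'\subseteq X$ and $Y'\subseteq Y$ remain, where $|X'|+|Y'|\ge2h$. If $|X'|\ne|Y'|$, then a majority ranks $c_0$ first or a majority ranks $c_N$ first, so $p$ is not a winner. If $|X'|=|Y'|$, then Lemma 2 applies with $a=c_0$ and $b=c_N$, and
$$W(c_0)=W(c_N)=2N,\qquad W(p)=2N+3,$$
$$W(c_i)=2N+2\,|e_i\cap(X'\cup Y')|\qquad(i\in[q]).$$

($\Rightarrow$) Keep the votes of an independent set with $h$ vertices on each side. Then $W(c_i)\le2N+2$ for every $c_i\ne p$, so $p$ wins uniquely.

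($\Leftarrow$) If $p$ wins, then $|X'|=|Y'|\ge h$ and no $W(c_i)$ equals $2N+4$. So $X'\cup Y'$ is independent. This proves NP-hardness.

For the algorithm, first test whether $p$ can be made the Condorcet winner. If not, try every frame. Delete the middle votes. While a conflicting pair remains, branch on which of its two votes to delete. Never delete a frame vote, and abandon a branch after more than $\ell$ deletions in total. This yields at most $2^\ell$ admissible sets, and every admissible set that misses at most $\ell$ votes is contained in one of them.

For each set obtained, let $s$ be the smaller of its numbers of left and right votes. It has a balanced subset containing the frame exactly when neither side has more than $s$ distinct frame votes. In that case the largest such subset has $2s$ votes, and we accept if $|\Pi_{\mathcal V}|-2s\le\ell$. Correctness follows from Lemma 3. ∎

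## 5. Conclusion

Theorems 3, 6, and 7 decide every entry left open in the classification of Yang [2020]. For Condorcet, hardness begins at three parts in the candidate partition model but already at two peaks. For Copeland$^\alpha$ with $\alpha<1$, deleting votes is hard with no deviation from single-peakedness at all.

Two questions remain for future work. Our proof of Theorem 3 uses linear programming, and a combinatorial algorithm would be of interest. It would also be interesting to know whether Condorcet control in 2-peaked elections is FPT in the budget $\ell$.

## Appendix

We prove Lemma 1, using the following classical result.

**Chord theorem** [Hopf 1936]. *If a compact connected set in the plane contains two points with difference $v$, then for every positive integer $g$ it contains two points with difference $v/g$.*

*Proof of Lemma 1.* Let $z=(z_1,z_2)\in\mathbb Z^2$ be the type of a fractional packing. Used intervals can always be dropped, so it suffices to find a packing whose type is at least $z$ in both coordinates. Suppose that there is none.

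**A closest pair of packings.** The point–interval incidence matrix is totally unimodular, and it remains so after appending identity rows and duplicating columns. The polytope of fractional packings therefore has integral vertices [Schrijver 1986, Chapter 19]. So $z$ lies in the convex hull $Q$ of the types of packings.

Call a pair of packings *good* if the segment between their types contains a point $(z_1,\zeta)$ with $\zeta\ge z_2$. A good pair exists, since the highest point of $Q$ with first coordinate $z_1$ lies on a segment between two vertices of $Q$, possibly equal.

The *state* of an interval in a packing is red, blue, or unused. Choose a good pair $X,Y$ that differs in the states of as few intervals as possible. Let its types be $x$ and $y$, with $x_1\le y_1$.

If $x_1=z_1$ or $y_1=z_1$, then one of $x,y$ is at least $z$ in both coordinates. Hence $x_1<z_1<y_1$. Our assumption now forces $y_2<z_2$, and so $x_2>z_2$. Thus
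$$v:=y-x=(a,-b),\qquad a\ge2,\quad b\ge1 .$$
In particular, $X$ and $Y$ differ on at least two intervals.

Put $g=\gcd(a,b)$ and $w=(b/g,\,a/g)$. Let $\varepsilon=1$ if $g=1$, and $\varepsilon=0$ otherwise. Then $w\cdot x=w\cdot y$, and
$$w\cdot z\le w\cdot x-\varepsilon. \tag{2}$$
Indeed, goodness gives $w\cdot z\le w\cdot x$. If $g=1$, equality would make $z-x$ an integer multiple of $v$, contradicting $0<z_1-x_1<a$.

A *mixture* is a packing, different from $X$ and $Y$, in which each interval has its state from $X$ or its state from $Y$.

**Claim 1.** *No mixture has a type $u$ with $w\cdot u\ge w\cdot x-\varepsilon$.*

Suppose that $U$ is such a mixture. By (2), every point $s$ of the segments $[x,u]$ and $[u,y]$ satisfies $w\cdot s\ge w\cdot z$. One of these segments contains a point with first coordinate $z_1$. Since $w_2>0$, its second coordinate is at least $z_2$. So $X,U$ or $U,Y$ is a good pair that differs on fewer intervals. This contradiction proves the claim.

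It follows that an interval used by both $X$ and $Y$ has the same color in both. Otherwise, recoloring it in $X$ and recoloring it in $Y$ would give two mixtures, of types $x+d$ and $y-d$ for some vector $d$. One of them would violate Claim 1.

**The exchange graph.** Build a directed multigraph on the nodes $0,\dots,M$. An arc from $s$ to $t$ crosses the point $j$ *forwards* if $s<j\le t$, and *backwards* if $t<j\le s$. The arcs are as follows.

- An interval $\{i,\dots,j\}$ used only by $Y$ gives an arc from $i-1$ to $j$. Its label is $(1,0)$ if it is red and $(0,1)$ if it is blue.
- An interval $\{i,\dots,j\}$ used only by $X$ gives an arc from $j$ to $i-1$. Its label is $(-1,0)$ if it is red and $(0,-1)$ if it is blue.
- An empty interval used by only one of $X,Y$ gives a loop at $0$, labeled in the same way.
- Let $\Delta_j$ be the load of $j$ in $Y$ minus its load in $X$, where the *load* of a point is the number of used intervals containing it. If $\Delta_j>0$, add $\Delta_j$ *auxiliary* arcs from $j$ to $j-1$. If $\Delta_j<0$, add $-\Delta_j$ auxiliary arcs from $j-1$ to $j$. These have label $(0,0)$.

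We call the arcs of the first three kinds *interval arcs*. The labels sum to $v$. Each point is crossed equally often in both directions, so each node has equal in-degree and out-degree. The arcs therefore decompose into closed directed trails.

**Claim 2.** *Let $T$ be a directed trail from a node $s$ to a node $t\le s$. Starting from $X$, give every interval whose arc lies on $T$ its state in $Y$. The result is a packing, and its type is $x$ plus the sum of the labels on $T$.*

Since $t\le s$, the trail crosses each point $j$ forwards at most as often as backwards. The load of $j$ changes by the number of forward crossings by interval arcs minus the number of backward crossings by interval arcs. This is at most the number of backward crossings by auxiliary arcs, and hence at most $\max\{\Delta_j,0\}$. So the new load is at most the larger of the loads in $X$ and $Y$. The statement about the type follows from the definition of the labels, and the claim is proved.

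Suppose that at least two trails of the decomposition contain interval arcs. Since $w\cdot v=0$, one such trail has a label sum $d$ with $w\cdot d\ge0$. Claim 2 then gives a mixture violating Claim 1.

So a single closed trail contains all interval arcs, say $f_1,\dots,f_N$ in this cyclic order. Extend the indices periodically to $\mathbb Z$, and let $h_i$ be the head of $f_i$. Define $\gamma_i\in\mathbb Z^2$ and $\varphi_i\in\mathbb Z$ by
$$\gamma_0=(0,0),\qquad\gamma_i-\gamma_{i-1}=\text{the label of }f_i,\qquad\varphi_i=w\cdot\gamma_i .$$
Then $\gamma_{i+N}=\gamma_i+v$ and $\varphi_{i+N}=\varphi_i$.

**Claim 3.** *If $i\not\equiv j\pmod N$, then $|\varphi_i-\varphi_j|>\varepsilon$.*

Suppose otherwise. By symmetry assume $h_j\le h_i$, and by periodicity assume $i<j<i+N$. The part of the closed trail that starts after $f_i$ and ends with $f_j$ leads from $h_i$ to $h_j$. It contains some but not all interval arcs. By Claim 2 it gives a mixture of type $u=x+\gamma_j-\gamma_i$, and $w\cdot u\ge w\cdot x-\varepsilon$. This contradicts Claim 1.

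**Claim 4.** *If $\gamma_j-\gamma_i=ke$ for a nonzero integer $k$ and some $e\in\mathbb Z^2$, then $\gamma_{j'}-\gamma_{i'}=e$ for some $i',j'$.*

Exchanging $i$ and $j$ if necessary, assume $k>0$. Let $\Gamma$ be the polygonal path through the points $\gamma_l$ with $l$ between $i$ and $j$. It is a union of unit edges of the integer grid. By the chord theorem, it contains two points $s$ and $s+e$. If $s$ is a lattice point, then both are among the $\gamma_l$. Otherwise they are interior points of two grid edges of $\Gamma$ that are translates by $e$, and corresponding endpoints of these edges prove the claim.

**The contradiction.** Suppose first that $g\ge2$. Since $\gamma_N-\gamma_0=g\cdot(v/g)$, Claim 4 gives indices with $\gamma_j-\gamma_i=v/g$. Then $\varphi_i=\varphi_j$. Also $i\not\equiv j\pmod N$, because $v/g$ is not an integer multiple of $v$. This contradicts Claim 3.

Suppose now that $g=1$. Choose $e\in\mathbb Z^2$ with $w\cdot e=1$, and put $k=w\cdot\gamma_1\in\{\pm a,\pm b\}$. The integer vector $\gamma_1-ke$ is orthogonal to $w$, so it equals $k'v$ for an integer $k'$. Hence $\gamma_{1-k'N}-\gamma_0=ke$. Claim 4 gives indices with $\gamma_j-\gamma_i=e$, and so $\varphi_j-\varphi_i=1=\varepsilon$. Since $\varphi$ has period $N$, we have $i\not\equiv j\pmod N$. This again contradicts Claim 3. ∎
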